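# A Blessing of Dimensionality for Solution Operators of Isotropic PDEs with Random Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution operators are commonly trained and tested on random initial values. We prove that, for a class of isotropic nonlinear equations, this problem becomes asymptotically low-dimensional as the dimension $d$ grows. Let the initial value be a Fourier network of width $n$ with Gaussian weights, scaled to have values and gradients of order one. Consider a uniformly parabolic equation $\partial_tu=G(u,|\nabla u|^2,\Delta u)$ or a semilinear wave equation, with a globally Lipschitz smooth nonlinearity whose derivatives grow at most polynomially. On every finite time interval, the solution has a mean-square asymptotic expansion to all orders in $(1/d+1/n)^{1/2}$. Its coefficients solve PDEs in one space variable that do not depend on $d$, $n$ or the weights. This gives an architecture and a control field whose trajectory loss is smaller than any prescribed power of $1/d+1/n$. For $n=d$ and $\varepsilon$ no smaller than a fixed power of $1/d$, one evaluation with error $O(\varepsilon)$ costs $O(d^3\varepsilon^{-2/3})$ operations, after an offline stage. The leading term needs only Lipschitz nonlinearities and also covers Schrödinger equations. In contrast, for a simple reaction–diffusion equation and $n=d$, no sequence of one-hidden-layer ridge networks of polynomial width converges.

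## 1 Introduction

Evolution equations in many variables arise in stochastic control, finance and quantum dynamics. They often have to be solved for many initial values, so the object of interest is the solution operator, which maps an initial value $g$ to the solution $u$.

Gaby and Ye [1], building on [2], represent the solution by a network $u_\theta$ and move its parameters by an ODE $\dot\theta=V(\theta)$. They train $V$ by minimizing the PDE residual along trajectories that start at randomly drawn networks. Their theory obtains $u_\theta$ from universal approximation on a Sobolev ball, where the size is exponential in $d$. Their error estimate concerns semilinear equations and lasts only while $\theta(t)$ stays in a given set. They end by asking how to build an architecture from partial knowledge of the solution, and whether other nonlinear equations can be analyzed.

We answer both questions in a setting where the partial knowledge is that the equation is isotropic and the initial value is a random Fourier network. The simplest instance is
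$$
\partial_tu=\Delta u+f(u),\qquad g(x)=\frac1{\sqrt n}\sum_{i=1}^n\big(\xi_i\cos(w_i\cdot x)+\eta_i\sin(w_i\cdot x)\big),
$$
with independent $\xi_i,\eta_i\sim N(0,1)$ and $w_i\sim N(0,I_d/d)$. For large $d$ and $n$ one has $\Delta g\approx-g$ and $|\nabla g|^2\approx1$. The chain rule then suggests
$$
u(x,t)\approx U(g(x),t),\qquad \partial_tU=\partial_y^2U-y\,\partial_yU+f(U),\qquad U(y,0)=y.
$$
Closures of this kind are familiar heuristics in physics (Section 2). We prove that this one becomes exact, and that it is the first term of a complete expansion. Our contributions are as follows.

1. We prove the closure with root-mean-square error $O(d^{-1/2}+n^{-1/2})$ for isotropic uniformly parabolic equations, which may be nonlinear in $\Delta u$, and for semilinear wave and Schrödinger equations. The nonlinearities need only be globally Lipschitz. A version holds for every sufficiently regular stationary Gaussian prior with the symmetries of the cube (Theorem 1 and Corollary 1).

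2. For the parabolic and wave equations with smooth nonlinearities, we construct correctors of every order (Theorem 2). This is the main result. Neither the data nor the time horizon has to be small.

3. Under the same assumptions we turn the expansion into an architecture and a control field with arbitrarily high-order trajectory loss. For $n=d$ and inverse-polynomial $\varepsilon$, an evaluation costs $O(d^3\varepsilon^{-2/3})$ (Theorem 3).

4. We show that a change of architecture is necessary. For $f=\tanh$ and $n=d$, sums of polynomially many ridge functions stay a fixed distance from the solution, whatever the activation and the control (Theorem 4).

All bounds are averages over the initial value. They say nothing about worst-case data, and we do not claim that the expansion converges at fixed $d$.

Section 2 reviews earlier work. Section 3 describes the setting and the method, and Section 4 analyzes it. Section 5 gives the lower bound and treats the Hamilton–Jacobi–Bellman equation of [1]. Section 6 concludes. Three proofs are deferred to the appendices.

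## 2 Related Work

**Solvers for high-dimensional PDEs.** Multilevel Picard methods solve semilinear heat equations with Lipschitz nonlinearities at a cost polynomial in $d$ and of order $\varepsilon^{-2-o(1)}$ in the accuracy [3]. Gradient-dependent nonlinearities are treated in [4], with larger exponents. Branching representations reach wave and Schrödinger equations under smallness conditions [5]. Another line of work propagates Barron regularity, for equations with explicit solution formulas [6] or over short horizons [7]. The networks considered here have coefficient sums of order $\sqrt n$, so they do not stay in a fixed spectral Barron ball.

**Learning solution operators.** DeepONet [8] and the Fourier neural operator [9] are usually trained on Gaussian random fields. Random Fourier networks are the standard finite-width version of such fields [10]. Phan et al. [11] learn the right-hand side of an isotropic PDE in a form that is independent of the dimension, but the PDE must still be integrated in the target dimension. Gregory et al. [12] lift low-dimensional solution operators to higher dimensions, where they agree with the true operator on a subset of initial values.

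**Gaussian closures and diagram expansions.** The idea of writing a solution as a pointwise function of a Gaussian field is not ours. It appears in the theory of phase ordering of Ohta, Jasnow and Kawasaki [13], which Bray and Humayun [14] argued becomes exact in high dimension. The reduced equation displayed above has the form of the mapping closure of Chen, Chen and Kraichnan [15] and Pope [16]. These works are heuristic, and [13, 14] concern late times, which we do not treat. Meckes [17] proved that an eigenfunction with concentrated squared gradient is approximately Gaussian. Graph-indexed polynomials are a standard tool for iterations with random matrices [18, 19]. Our lower bound is in the spirit of Daniely's depth separation [20] and uses the classical flattening bound on tensor rank.

**Differences from existing results.** To our knowledge, neither the exactness of the closure nor its corrections have been proved before. Our results reach fully nonlinear and hyperbolic equations with large data, which the complexity bounds above do not cover. Our cost exponent $2/3$ is below the Monte Carlo exponent $2$. The bounds of [3, 4], however, hold for deterministic data and all $\varepsilon$ and need no offline stage.

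## 3 Proposed Method

### 3.1 Initial values and the solution operator

Fix $K\ge1$ and $\lambda_1,\dots,\lambda_K\ge0$. Split $\{1,\dots,N\}$ into groups $I_1,\dots,I_K$, and fix numbers $c_i$ with $\sum_{i\in I_k}c_i^2=1$. The inner weights $w_i\in\mathbb R^d$ may be deterministic or random. The outer weights $\xi_i,\eta_i$ are independent standard normal variables, independent of $w$. Put
$$
\xi_i(x)=\xi_i\cos(w_i\cdot x)+\eta_i\sin(w_i\cdot x),\qquad
\eta_i(x)=\eta_i\cos(w_i\cdot x)-\xi_i\sin(w_i\cdot x).
$$
For a fixed function $\psi$ on $\mathbb R^K$, the initial value is
$$
g(x)=\psi(Y(x)),\qquad Y_k(x)=\sum_{i\in I_k}c_i\,\xi_i(x).
$$
At each $x$, the vector $Y(x)$ has the standard Gaussian law $\gamma$ and is independent of $w$. We write
$$
E_{ij}=w_i\cdot w_j-\lambda_k1_{i=j}\quad(i\in I_k),\qquad \Sigma_k=\sum_{i\in I_k}c_i^2\,w_iw_i^{\top}.
$$
For matrices, $|\cdot|$ is the Frobenius norm.

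**Example 1 (Gaussian networks).** Let $d,n\ge3$ and $\lambda_k>0$. Take $|I_k|=n$, $c_i=n^{-1/2}$, and independent $w_i\sim N(0,\lambda_kI_d/d)$ for $i\in I_k$. Set $\delta=(2/d+1/n)^{1/2}$. The introduction describes the case $K=1$, $\lambda_1=1$, $\psi(y)=y$.

We consider three equations on $\mathbb R^d\times[0,T]$, each with $u(\cdot,0)=g$:
$$
\partial_tu=G(Y,u,|\nabla u|^2,\Delta u),\tag{P}
$$
$$
\partial_t^2u=\Delta u+f(Y,u),\qquad \partial_tu(\cdot,0)=0,\tag{W}
$$
$$
\mathrm i\,\partial_tu=-\Delta u+f(Y,u).\tag{S}
$$
The dependence on $Y$ allows random coefficients. The solution is complex-valued in (S) and real-valued otherwise.

The maps $(w,\xi,\eta)\mapsto(w,\xi(x),\eta(x))$ form a measure-preserving action of $\mathbb R^d$. Every random variable $v$ therefore defines a stationary field $v(x)$, and $\|v\|^2=\mathbb E|v(x)|^2$ does not depend on $x$. On such fields $\Delta$ is self-adjoint and $\langle-\Delta v,v\rangle=\|\nabla v\|^2$. We set $\|v\|_{H^s}=\|(1-\Delta)^{s/2}v\|$. Our estimates thus hold in mean square at every fixed $x$.

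A *solution* is a stationary field in $L^2(0,T;H^2)$ that satisfies the equation, with the time derivatives occurring in it in $L^2(0,T;L^2)$. By Fubini's theorem, almost every realization solves the equation almost everywhere. For any field $v$ of this regularity, let $\operatorname{Res}[v]$ be the left side of the equation minus the right side, and let
$$
\ell(v)=\int_0^T\|\operatorname{Res}[v](t)\|^2\,dt.
$$
For (P) and $v=u_{\theta(t)}$, this is the expected trajectory loss of [1] on any bounded domain with normalized measure.

### 3.2 Proposed architecture and control

On $\mathbb R^K$ define
$$
\mathcal LU=\sum_k\lambda_k(\partial_k^2U-y_k\partial_kU),\qquad 
\Gamma(U,W)=\sum_k\lambda_k\,\partial_kU\,\partial_kW,
$$
and $\|U\|_{H^s}=\|(1-\mathcal L)^{s/2}U\|_{L^2(\gamma)}$. The *reduced equation* is obtained from (P), (W) or (S) by replacing $(Y,u,|\nabla u|^2,\Delta u)$ with $(y,U,\Gamma(U,U),\mathcal LU)$ and $g$ with $\psi$. Its solution $U$ gives the leading approximation $U(Y(x),t)$.

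The corrections use further features of the initial network. Let $R=\eta\,\partial_\xi-\xi\,\partial_\eta$, so that
$$
\nabla\big[h(\xi_i(x),\eta_i(x))\big]=w_i\,(Rh)(\xi_i(x),\eta_i(x)).\tag{1}
$$
The operator $R$ generates rotations. It acts skew-symmetrically on the real polynomials in $(\xi,\eta)$ of degree at most $m$ and Gaussian mean zero. Fix a basis $\mathcal B_m$ of this space consisting of eigenvectors of $R^2$, with $\mathcal B_1=\{\xi,\eta\}$.

**Definition 1 (Diagrams).** A *diagram* $D$ is a finite multigraph, with loops allowed. Each vertex $v$ carries a group $k_v\in\{1,\dots,K\}$, an integer weight $m_v\ge1$ and a label $h_v$. The vertex is either *active*, with $h_v\in\mathcal B_{m_v}$, or *passive*, with $h_v=1$ and $m_v\ge2$. The *order* and the *value* of $D$ are
$$
|D|=\#\{\text{edges}\}+\sum_{v\text{ active}}(m_v-1)+\sum_{v\text{ passive}}(m_v-2),
$$
$$
P_D(x)=\sum_{(i_v):\ i_v\in I_{k_v}}\ \prod_v c_{i_v}^{m_v}\,h_v(\xi_{i_v}(x),\eta_{i_v}(x))\prod_{\text{edges }vv'}E_{i_vi_{v'}}.
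$$
The indices need not be distinct. A diagram is *proper* if each of its connected components has positive order. The empty diagram is proper and has value $1$.

For instance, $Y_k$ is the value of a single vertex of order zero. The sums $\sum c_iE_{ii}\xi_i$, $\sum c_ic_jE_{ij}\eta_i\eta_j$ and $\sum c_i^2(\eta_i^2-1)$ are combinations of diagrams of order one. Under disjoint union, values multiply and orders add. Up to isomorphism there are finitely many proper diagrams of each order.

Our model of order $r$ is
$$
u_\theta(x)=\sum_{D\text{ proper},\ |D|\le r}\mathcal N_D(Y(x))\,P_D(x),\qquad 
\mathcal N_D(y)=\sum_l A_{D,l}\cos(\omega_{D,l}\cdot y+\beta_{D,l}).\tag{2}
$$
The parameter $\theta$ consists of the weights of $g$ and those of the *readouts* $\mathcal N_D$. Only the biases $\beta_{D,l}$ move, and they do so at constant speed. Absorbing time into biases is the device of [1, Lemma 1].

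**Algorithm 1 (offline).**

1. Solve the reduced equation and the linear equations (6) below, all in $K$ space variables.
2. Expand the solutions in cosines of $(y,t)$. This gives the readouts and the constant control field $V$.

**Algorithm 2 (online).**

1. Copy the weights of $g$ into (2).
2. Set $\theta(t)=\theta(0)+tV$ and evaluate (2).

## 4 Theoretical Advances

We begin with the leading term, which needs little regularity.

**Assumption 1.** There are $a,L>0$ such that the following hold. The functions $G(y,u,q,s)$ and $f(y,u)$ are measurable in $y$. The maps $(u,p,s)\mapsto G(y,u,p^2,s)$ and $u\mapsto f(y,u)$ are $L$-Lipschitz. The function $G(y,u,q,s)-as$ is nondecreasing in $s$. The $L^2(\gamma)$ norms of $G(\cdot,0,0,0)$ and $f(\cdot,0)$ are at most $L$.

This includes isotropic Bellman equations with a controlled scalar diffusion coefficient in $[a,L]$ and a bounded controlled drift. Put $\sigma=1$ for (P) and (W), and $\sigma=0$ for (S).

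**Lemma 1.** Under Assumption 1, each of the three equations and each reduced equation has a unique solution for every initial value in $H^2$. It satisfies $\int_0^T\|u\|_{H^2}^2\,dt\le C(1+\|u(0)\|_{H^2}^2)$. For every $v$ of the same regularity,
$$
\sup_{t\le T}\|v(t)-u(t)\|_{H^\sigma}\le C\big(\|v(0)-u(0)\|_{H^\sigma}+\ell(v)^{1/2}\big),\tag{3}
$$
with $C\|\partial_tv(0)\|$ added on the right for (W). Here $C=C(a,L,T)$.

The proof is standard and is given in Appendix A.

**Assumption 2.** For some $\delta\in(0,1]$ and all $k$,
$$
\mathbb E|\Sigma_k|^2\le\delta^2\lambda_k^2,\qquad \mathbb E\sum_{i\in I_k}c_i^2E_{ii}^2\le\delta^2\lambda_k^2.
$$

In Example 1 the left sides equal $\lambda_k^2(1/d+1/n+1/(dn))$ and $2\lambda_k^2/d$, so the assumption holds.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\psi\in H^2$. Let $u$ solve (P), (W) or (S), and let $U$ solve the reduced equation. Then
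$$
\sup_{t\le T}\|u(t)-U(Y,t)\|_{H^\sigma}\le C(a,L,T)\,(1+\|\psi\|_{H^2})\,\delta.
$$

The proof is in Appendix B. The constant does not depend on $K$ or on the $\lambda_k$, which allows us to treat general Gaussian priors.

**Corollary 1.** Let $g$ be a centered stationary Gaussian field on $(\mathbb R/2\pi\mathbb Z)^d$ whose law is invariant under permutations and sign changes of the coordinates. Suppose $\|g\|_{H^s}<\infty$ for some $s\ge2$. Let Assumption 1 hold with $G$ and $f$ independent of $y$. Let $Y$ consist of the normalized nonzero components of $g$ in the eigenspaces of $-\Delta$ with eigenvalues $0,\dots,K-1$. Define the linear function $\psi$ so that $\psi(Y)$ is the sum of these components. Then
$$
\sup_{t\le T}\|u(t)-U(Y,t)\|_{H^\sigma}\le C(a,L,T)\,(1+\|g\|_{H^s})\,\big(d^{-1/2}+K^{-(s-1)/2}\big).
$$

*Proof.* Take the $w_i$ to be the lattice frequencies up to sign, grouped by $|w_i|^2$. Then $E_{ii}=0$, and the symmetry gives $\Sigma_k=\lambda_kI_d/d$. Thus Assumption 2 holds with $\delta=d^{-1/2}$. Moreover $\|\psi\|_{H^2}\le\|g\|_{H^2}$ and $\|g-\psi(Y)\|_{H^1}\le K^{-(s-1)/2}\|g\|_{H^s}$. Apply Theorem 1 to $\psi(Y)$, and compare the two solutions by (3). The proof of Lemma 1 is unchanged for countably many frequencies. ∎

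Infinitely wide periodic networks with inputs $(\cos x,\sin x)$ have covariance $\sum_j b_j\big(\frac1d\sum_l\cos(x_l-x_l')\big)^j$ with $b_j\ge0$. Their spectral measure is a mixture of laws of $j$-step lattice walks. Hence $\|g\|_{H^s}$ is bounded uniformly in $d$ whenever $\sum_jb_jj^s<\infty$.

**Remark 1.** In general no function of $Y$ alone improves on $d^{-1/2}$. Take $K=1$, deterministic unit vectors $w_i$, $\psi(y)=y^2$ and the heat equation. By (1),
$$
u=e^{-2t}\sum_{i,j}c_ic_j\big(\cosh(2t\,w_i\cdot w_j)\,\xi_i\xi_j+\sinh(2t\,w_i\cdot w_j)\,\eta_i\eta_j\big).
$$
The conditional variance of $u$ given $\xi$ is at least $8t^2e^{-4t}|\Sigma_1|^2\ge8t^2e^{-4t}/d$.

To go further we need the diagrams. Call a smooth function on $\mathbb R^K\times[0,T]$ *tame* if it and each of its derivatives is bounded by $Ce^{C|y|}$, with $C$ depending on the derivative. Tame functions belong to $L^p(\gamma)$ for every $p<\infty$.

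**Assumption 3.** In addition to Assumption 1, the following hold.

1. All $\lambda_k$ are positive. For some $\delta\in(0,1]$ and constants $\kappa_p$, we have $|c_i|\le\delta$ and $\mathbb E|E_{ij}|^p\le\kappa_p\delta^p$ for all $i,j$ and all integers $p\ge1$.
2. The function $\psi$ is tame. The functions $G$ and $f$ are smooth, each of their derivatives grows at most polynomially, and $|\nabla_yG|\le L(1+|u|+\sqrt q+|s|)$.
3. The equation is (P) with any $K$, or (W) with $K=1$.

Example 1 satisfies the first condition, with $\kappa_p$ depending only on $p$ and the $\lambda_k$. So do deterministic weights with $|c_i|,|E_{ij}|\le\delta$. Admissible equations include the sine-Gordon equation and $\partial_tu=\Delta u+\log(1+e^{\Delta u})-\sqrt{1+|\nabla u|^2}$.

From now on, constants may depend on the equation, $\psi$, $T$, $K$, the $\lambda_k$, the $\kappa_p$, and the orders and exponents in question. They do not depend on $d$, $N$ or $\delta$. We say that a random variable is $O(\delta^j)$ if its $L^p$ norm is at most $C_p\delta^j$ for every $p<\infty$, uniformly in $t\in[0,T]$.

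**Lemma 2.** Under Assumption 3, $P_D=O(\delta^{|D|})$ for every diagram $D$.

*Proof.* An even power of $P_D$ is the value of a disjoint union of copies of $D$. It therefore suffices to show that $|\mathbb EP_D(0)|\le C_D\delta^{|D|}$ for every $D$.

The edge factors are independent of $(\xi,\eta)$. By Hölder's inequality, the expectation of their product is at most $C\delta^{\#\text{edges}}$ in absolute value.

Sort the index tuples by the partition of the vertices into blocks with equal indices. The expectation over $(\xi,\eta)$ is bounded, and it vanishes if some block is a single active vertex. Every other block has total weight $m\ge2$, and summing over its index contributes at most $\sum_{i\in I_k}|c_i|^m\le\delta^{m-2}$. Such a block contains a passive vertex or at least two vertices. Hence $m-2$ is at least the contribution of its vertices to $|D|$. Multiplying over the blocks proves the claim. ∎

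List the proper diagrams as $D_0=\emptyset,D_1,D_2,\dots$, by increasing order and, within each order, by decreasing number of active vertices. Write $P_j=P_{D_j}$. The next lemma says that differentiation is triangular in this list.

**Lemma 3.** There are numbers $\mu_j\ge0$ with the following properties.

1. The fields $\Delta Y_k+\lambda_kY_k$ and $\nabla Y_k\cdot\nabla Y_l-\lambda_k1_{k=l}$ are linear combinations of proper diagrams of order one.
2. The fields $\Delta P_j+\mu_jP_j$ and $\nabla Y_k\cdot\nabla P_j$ are linear combinations of the $P_l$ with $l>j$.
3. The field $\nabla P_j\cdot\nabla P_l$ is a linear combination of proper diagrams of order at least $|D_j|+|D_l|$.

The combinations are finite. Their coefficients, and the $\mu_j$, depend only on the diagrams and on $\lambda_1,\dots,\lambda_K$.

*Proof.* By (1), the Laplacian acts on each summand of $P_D$ as
$$
\sum_{v,v'}\big(E_{i_vi_{v'}}+\lambda_{k_v}1_{i_v=i_{v'}}\big)R_vR_{v'},
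$$
where $R_v$ acts on the label of $v$. Only active vertices contribute, and $R$ maps their labels to combinations of active labels. There are three kinds of terms.

- A factor $E_{i_vi_{v'}}$ adds an edge and raises the order by one.
- An indicator with $v=v'$ multiplies the diagram by a nonpositive number, since $h_v$ is an eigenvector of $R^2$. For $D=D_j$, these numbers sum to $-\mu_j$.
- An indicator with $v\ne v'$ vanishes unless $k_v=k_{v'}$. In that case it merges the two vertices into one of weight $m_v+m_{v'}$ and label $(Rh_v)(Rh_{v'})$. Split this label into its mean and its mean-zero part. The mean gives a passive vertex, which preserves the order and lowers the number of active vertices by two. The mean-zero part gives an active vertex and raises the order by one.

The product $\nabla P_D\cdot\nabla P_{D'}$ is given by the same sum, restricted to $v\in D$ and $v'\in D'$. In every case the affected component has order at least the sum of the orders of the components that formed it. This proves the third statement.

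Now regard $Y_k$ as a single active vertex of order zero. A term of $\nabla Y_k\cdot\nabla P_j$ with the same order as $D_j$ has one active vertex fewer than $D_j$. Together with the description of $\Delta$, this proves the second statement. The first follows from $R\xi=\eta$, $R^2\xi=-\xi$ and
$$
\sum_{i\in I_k}c_i^2\eta_i^2=1+\sum_{i\in I_k}c_i^2(\eta_i^2-1).\qquad∎
$$

We also need regularity for the low-dimensional equations.

**Proposition 1.** Under Assumption 3, the solution $U$ of the reduced equation is tame. Let $\alpha,b,c,h$ be tame, with $a\le\alpha\le L$ and with $b$ and $c$ bounded. Then the equation
$$
\partial_tW=\alpha\,\mathcal LW+b\cdot\nabla W+cW+h
$$
has a tame solution with zero initial data. For $K=1$, so does $\partial_t^2W=\mathcal LW+cW+h$.

The proof is in Appendix C. We can now state the main theorem.

**Theorem 2.** Let Assumption 3 hold. There are tame functions $U_0=U,U_1,U_2,\dots$ that depend only on the equation, $\psi$, $T$ and $\lambda_1,\dots,\lambda_K$ and have the following property. For every integer $r\ge0$, the field
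$$
u^{(r)}(x,t)=\sum_{j:\ |D_j|\le r}U_j(Y(x),t)\,P_j(x)\tag{4}
$$
satisfies the initial conditions exactly, has $\operatorname{Res}[u^{(r)}]=O(\delta^{r+1})$, and obeys
$$
\sup_{t\le T}\|u(t)-u^{(r)}(t)\|_{H^1}\le C_r\,\delta^{r+1}.\tag{5}
$$
Each $U_j$ with $j\ge1$ solves a scalar linear PDE in $K$ space variables.

*Proof.* We treat (P) first.

*Step 1: formal sums.* A formal sum is a finite expression $\mathbf v=\sum_jW_jD_j$ with tame coefficients. Its value is the field $\sum_jW_j(Y,t)P_j$. By Lemma 2 and Hölder's inequality, the value is $O(\delta^m)$ if only diagrams of order at least $m$ occur.

Formal sums are multiplied by taking disjoint unions. We define $\Delta\mathbf v$ and $\nabla\mathbf v\cdot\nabla\mathbf v'$ by applying the chain and product rules and substituting the expansions of Lemma 3. These operations commute with taking values, and their definition does not involve $d$, $N$, $c$ or $w$. Lemma 3 gives
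$$
\Delta(WD_j)=(\mathcal LW-\mu_jW)\,D_j+\cdots,\qquad 
\nabla(UD_0)\cdot\nabla(WD_j)=\Gamma(U,W)\,D_j+\cdots,
$$
where $\mu_0=0$ and the dots contain only diagrams $D_l$ with $l>j$. Also, $\nabla(WD_j)\cdot\nabla(W'D_l)$ contains only diagrams of order at least $|D_j|+|D_l|$.

*Step 2: the formal residual.* Suppose the coefficient of $D_0$ in $\mathbf v$ is $U$. Then
$$
(\mathbf v,\ \nabla\mathbf v\cdot\nabla\mathbf v,\ \Delta\mathbf v)=J\,D_0+\mathbf e,\qquad J=(U,\Gamma(U,U),\mathcal LU),
$$
where $\mathbf e$ contains only diagrams of positive order. With derivatives taken in the last three arguments of $G$, define
$$
\mathbf R(\mathbf v)=\partial_t\mathbf v-\sum_{|\nu|\le r}\frac{\partial^\nu G(y,J)}{\nu!}\,\mathbf e^\nu.
$$
This is a formal sum, since $J$ is tame and the derivatives of $G$ grow polynomially.

Let $v$ and $e$ be the values of $\mathbf v$ and $\mathbf e$. The segment from $J$ to $J+e$ lies in $\{q\ge0\}$. By Taylor's theorem, $\operatorname{Res}[v]$ differs from the value of $\mathbf R(\mathbf v)$ by at most
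$$
C(1+|Y|+|J|+|e|)^C\,|e|^{r+1}.
$$
Since $e=O(\delta)$, this is $O(\delta^{r+1})$. It therefore suffices to remove all diagrams of order at most $r$ from $\mathbf R(\mathbf v)$.

*Step 3: removing one diagram at a time.* Start with $\mathbf v=UD_0$. The coefficient of $D_0$ in $\mathbf R(\mathbf v)$ vanishes by the reduced equation.

Let $j\ge1$ and $|D_j|\le r$. Suppose that for $\mathbf v=\sum_{l<j}U_lD_l$ the coefficients of $D_0,\dots,D_{j-1}$ in $\mathbf R(\mathbf v)$ vanish. Let $h_j$ be the coefficient of $D_j$. By Step 1, adding $WD_j$ to $\mathbf v$ changes $\mathbf e$ by
$$
\big(W,\ 2\Gamma(U,W),\ \mathcal LW-\mu_jW\big)\,D_j
$$
plus later diagrams. For $|\nu|\ge2$, the resulting change in $\mathbf e^\nu$ has order greater than $|D_j|$. The earlier coefficients of $\mathbf R$ therefore remain zero. The coefficient of $D_j$ also vanishes if $W=U_j$ solves
$$
\partial_tU_j=G_s\,(\mathcal L-\mu_j)U_j+2G_q\,\Gamma(U,U_j)+G_uU_j-h_j,\qquad U_j(\cdot,0)=0.\tag{6}
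$$
Here the derivatives of $G$ are evaluated at $(y,J)$.

All coefficients in (6) are tame. Assumption 1 gives $a\le G_s\le L$, $|G_u|\le L$ and $2|G_q|\,\Gamma(U,U)^{1/2}\le L$. Proposition 1 thus provides a tame solution. Terms with $|\nu|>|D_j|$ do not contribute to $h_j$, so $U_j$ does not depend on $r$.

After finitely many steps we obtain (4) with $\operatorname{Res}[u^{(r)}]=O(\delta^{r+1})$. Its initial value is $\psi(Y)=g$. It is a smooth stationary field whose derivatives have all moments, so (3) applies and gives (5).

For (W), expand $f$ in place of $G$. Equation (6) becomes
$$
\partial_t^2U_j=(\mathcal L-\mu_j)U_j+f_u(y,U)\,U_j-h_j
$$
with zero initial data, and the rest is unchanged. ∎

**Theorem 3.** Let Assumption 3 hold, and fix an integer $r\ge0$ and $\chi>0$. There are readouts with at most $C\delta^{-\chi}$ neurons in total, and a constant control field $V$, for which the model (2) satisfies
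$$
\ell(u_{\theta(\cdot)})^{1/2}+\sup_{t\le T}\|u_{\theta(t)}-u(t)\|_{H^1}\le C\delta^{r+1}.
$$
The readouts and $V$ do not depend on the weights $w,\xi,\eta$. One evaluation of $u_{\theta(t)}(x)$ takes $O(N^2d+N^{3+r/3}+\delta^{-\chi})$ arithmetic operations and cosine evaluations.

In particular, take Example 1 with $n=d$ and fix $p>0$. For every $\varepsilon\in[d^{-p},1)$, error $C_p\varepsilon$ is attained with $C_p\,d^3\varepsilon^{-2/3}$ operations per evaluation.

*Proof.* Put $B=1+(\log(1/\delta))^{2/3}$. Then $e^{CB}\le C'\delta^{-1}$ for every fixed $C$, while the Gaussian measure of the complement of $[-B,B]^K$ is smaller than every power of $\delta$.

Fix a large integer $m$. Extend each $U_j$ in (4) to a $C^m$ function beyond $[0,T]$ by higher-order reflection. Multiply it by a cutoff that equals one on $[-B,B]^K\times[0,T]$, and periodize with spatial periods $O(B)$. The result has $C^m$ norm at most $C_me^{C_mB}$. Truncate its Fourier series at indices of size $M=\lceil\delta^{-\chi/(K+1)}\rceil$. This leaves $O(\delta^{-\chi})$ terms, and the $C^2$ error is at most
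$$
C_mB^me^{C_mB}M^{K+3-m}\le C\delta^{r+1}
$$
when $m$ is large enough.

Outside the box, the difference from $U_j$ and its derivatives up to order two are bounded by $C\delta^{-1}+Ce^{C|y|}$. This difference and these derivatives are therefore $O(\delta^{r+1})$ under $\gamma$.

Each retained term has the form $A\cos(\omega\cdot y+\beta+\tau t)$. We let $V$ move its bias at speed $\tau$. By Lemmas 2 and 3, the difference $u_{\theta(t)}-u^{(r)}$, its Laplacian and its first two time derivatives are $O(\delta^{r+1})$. The right side of the equation is Lipschitz from $H^2$ to $L^2$. Theorem 2 and (3) now give both bounds.

For the cost, computing $E$ and all $\xi_i(x),\eta_i(x)$ takes $O(N^2d)$ operations. A diagram is a contraction of vectors on vertices with matrices on at most $r$ edges. Absorb loops into the vectors and combine parallel edges by entrywise multiplication. A vertex with at most two neighbors can be summed out in $O(N^3)$ operations without increasing the number of edges. If there is no such vertex, fix the index of any vertex. This gives $N$ subproblems, each with at least three fewer edges. The total is $O(N^{3+r/3})$.

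For the last statement, take $\chi=1$ and choose $r$ with $d^{-(r+1)/2}\le\varepsilon<d^{-r/2}$. Then $r<2p$ and $d^{r/3}<\varepsilon^{-2/3}$. ∎

**Remark 2.** The estimate holds on all of $[0,T]$, with no condition that the parameters remain in a given set. For $n=d$, the number of moving parameters is smaller than any prescribed positive power of $d$. Almost all of the high-dimensional structure lies in features that never move.

## 5 Comparison and Application

### 5.1 Comparison to one-hidden-layer networks

The experiments in [1] use the same one-hidden-layer architecture for the initial value and the solution. For ridge networks and our data, this cannot converge at polynomial width.

**Theorem 4.** Take Example 1 with $K=1$, $\lambda_1=1$ and $g=Y_1$, and let $\partial_tu=\Delta u+\tanh u$. For all $t,p>0$ there are $c,\delta_0>0$ such that the following holds when $\delta\le\delta_0$. Let
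$$
h(x)=\sum_{l=1}^Mh_l(v_l\cdot x),\qquad M\le\delta^{-p},
$$
where the unit vectors $v_l$ and the functions $h_l\in L^2(\gamma)$ depend measurably on the weights of $g$. If $X\sim N(0,I_d)$ is independent of the weights, then $\mathbb E|u(X,t)-h(X)|^2\ge c$.

*Proof.* We construct a test function that correlates with the solution but not with $h$.

*The profile.* The reduced solution satisfies
$$
U(y,t)=e^{-t}y+\int_0^t\big(e^{(t-s)\mathcal L}\tanh U(\cdot,s)\big)(y)\,ds.
$$
The integral is bounded, and by Mehler's formula it tends to $\pm t$ as $y\to\pm\infty$. Hence $U(\cdot,t)$ is not a polynomial. Choose $j>2p$ with $\int\partial_y^jU(y,t)\,d\gamma\ne0$.

*The test function.* Let $Q=\sum_ic_i\xi_iw_iw_i^\top$. Expand $\operatorname{tr}Q^m$ using $w_i\cdot w_l=1_{i=l}+E_{il}$. By Lemma 2,
$$
\operatorname{tr}Q^2=1+O(\delta),\qquad \|Q\|_{\rm op}^4\le\operatorname{tr}Q^4=O(\delta).\tag{7}
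$$
For small $s$, the density of $N(0,I+2sQ)$ relative to $N(0,I)$ is
$$
\exp\Big(\sum_{m\ge1}(-2)^{m-1}s^mq_m(x)\Big),\qquad q_m(x)=x^\top Q^mx-\tfrac1m\operatorname{tr}Q^m.
$$
Let $\varphi$ be its $j$th derivative at $s=0$. For every polynomial $H$ we have $\mathbb E_X[H\varphi]=\mathbb E_X[(Q:\nabla^2)^jH]$. Thus $\varphi$ belongs to the Hermite chaos of degree $2j$, and its kernel is the symmetrization of $Q^{\otimes j}$. In particular $\mathbb E\varphi^2\le(2j)!\,\mathbb E|Q|^{2j}\le C$.

*Correlation with $h$.* The component of $h$ of degree $2j$ has the form $\sum_l\alpha_l\mathrm{He}_{2j}(v_l\cdot x)$. The matrix $S=\sum_l\alpha_l\,v_l^{\otimes j}(v_l^{\otimes j})^\top$ has rank at most $M$ and satisfies $(2j)!\,|S|^2\le\mathbb E_Xh^2$. Therefore
$$
|\mathbb E_X[h\varphi]|=(2j)!\,|\operatorname{tr}(SQ^{\otimes j})|\le C\sqrt M\,(\mathbb E_Xh^2)^{1/2}\,\|Q\|_{\rm op}^j.
$$
By (7),
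$$
|\mathbb E[h\varphi]|\le C\delta^{j/4-p/2}\,(\mathbb Eh^2)^{1/2}.\tag{8}
$$

*Correlation with the solution.* Let $\delta\to0$, so that $d,n\to\infty$. By (7), $q_2(X)\to1/2$ and $q_m(X)\to0$ for $m\ge3$, in probability. Given $X$ and $w$, the pair $(Y_1(X),q_1(X))$ is centered Gaussian. By the law of large numbers, its variances tend to $1$ and $2$. Its covariance tends to $\int(z^2-1)\cos z\,d\gamma=-e^{-1/2}$.

Let $(Z,q)$ be the limiting Gaussian pair. Since $U$ is tame and $\varphi$ is bounded in $L^2$, their product is uniformly integrable. Hence
$$
\mathbb E[U(Y_1(X),t)\,\varphi]\ \longrightarrow\ \partial_s^j\big|_{s=0}\,\mathbb E\big[U(Z,t)\,e^{sq-s^2}\big]=(-e^{-1/2})^j\int\partial_y^jU(y,t)\,d\gamma\ne0.
$$
By Theorem 1, $\mathbb E[u(X,t)\varphi]$ has the same limit. If the assertion failed, then $\mathbb E|u-h|^2\to0$ along a sequence with $\delta\to0$. Along it $\mathbb Eh^2$ would be bounded and $\mathbb E[h\varphi]$ would have a nonzero limit, contradicting (8). ∎

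By Theorem 3 with $r=0$, composing $g$ with a single small readout already gives error $O(\delta)$.

### 5.2 Application to Hamilton–Jacobi–Bellman equations

After time reversal, the control problem in [1] leads to
$$
\partial_tu=\epsilon\Delta u-\tfrac12|\nabla u|^2.\tag{9}
$$
Its nonlinearity is not globally Lipschitz, but the expansion still holds.

**Corollary 2.** Fix $\epsilon>0$, and take Example 1 with $K=1$, $\lambda_1=1$ and $g=Y_1$. For every $r$, the Cole–Hopf solution of (9) equals a field of the form (4) up to $O(\delta^{r+1})$. In particular,
$$
u(x,t)=e^{-\epsilon t}g(x)-\frac{1-e^{-2\epsilon t}}{4\epsilon}+O(\delta).\tag{10}
$$

*Proof.* The field $v=e^{-u/(2\epsilon)}$ solves the heat equation with the tame profile $\psi(y)=e^{-y/(2\epsilon)}$. The heat semigroup is a contraction on stationary fields in every $L^p$. The residual bound in Theorem 2 therefore gives $v-v^{(r)}=O(\delta^{r+1})$.

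Direct substitution shows that $v^{(0)}=e^{-U(g,t)/(2\epsilon)}$, where $U$ is the affine function in (10). Thus $1/v^{(0)}$ is a tame function of $(g,t)$. By Jensen's inequality, $\mathbb Ev^{-p}\le\mathbb Ee^{pg/(2\epsilon)}\le C_p$. Taylor's theorem now yields
$$
u=U(g,t)+2\epsilon\sum_{m=1}^r\frac1m\Big(1-\frac{v^{(r)}}{v^{(0)}}\Big)^m+O(\delta^{r+1}).
$$
Expand the powers and discard the diagrams of order greater than $r$. ∎

On such data, an affine function of $g(x)$ is asymptotically exact. A small test error on them is therefore no evidence that a model has learned the nonlinearity of (9).

## 6 Conclusion and Future Work

For Gaussian Fourier networks as initial values, the solution operators of the smooth isotropic parabolic and wave equations considered here reduce, to every algebraic order, to finitely many low-dimensional PDEs. The reduction prescribes an architecture, makes the control constant, and becomes more accurate as the dimension and the width grow.

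Several questions remain open. We have no useful bound on the growth of $C_r$, so the cost estimate covers only inverse-polynomial accuracy. For Schrödinger equations and general Gaussian priors we obtain only the leading term. Finite-width networks with other activations, anisotropic equations and shocks are not covered. Finally, we report no experiments, and the dimension at which the expansion becomes accurate in practice is still to be determined.

## Appendix A. Proof of Lemma 1

The argument is the same for the full and the reduced equations. In the reduced case, read $\mathcal L$ for $\Delta$ and $(\sqrt{\lambda_k}\,\partial_k)_k$ for $\nabla$.

For (P), let $F[u]$ denote the right side and let $e=v-u$. By Assumption 1,
$$
F[v]-F[u]=\alpha\,\Delta e+\zeta,\qquad a\le\alpha\le L,\qquad|\zeta|\le L(|e|+|\nabla e|).
$$
Thus $F$ is Lipschitz from $H^2$ to $L^2$. By Young's inequality,
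$$
\langle F[v]-F[u],\,e-\Delta e\rangle\le-\tfrac a2\|\Delta e\|^2+C\|e\|_{H^1}^2.
$$
The operator $-F$ is therefore monotone and coercive, up to a multiple of the identity, in the triple $H^2\subset H^1\subset L^2$. Existence follows from the theory of monotone evolution equations [21, Chapter 2]. Testing the equation for $e$ with $e-\Delta e$ and applying Gronwall's inequality gives
$$
\sup_t\|e\|_{H^1}^2+\int_0^T\|e\|_{H^2}^2\,dt\le C\big(\|e(0)\|_{H^1}^2+\ell(v)\big).
$$
This proves uniqueness and (3). Taking $v=0$ gives the bound on $u$.

Equations (S) and (W) are autonomous, globally Lipschitz perturbations of linear groups on $L^2$ and $H^1\times L^2$, respectively. On $[0,T]$ these groups are bounded in terms of $T$ alone. Duhamel's formula and Gronwall's inequality give a unique mild solution and (3).

For initial values in $H^2$, comparing the solution with its time translates shows that it is Lipschitz in time in the same space, with constant $C(1+\|u(0)\|_{H^2})$. It is therefore a strong solution [22, Section 6.1]. The equation then gives $\|\Delta u(t)\|\le C(1+\|u(0)\|_{H^2})$. ∎

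## Appendix B. Proof of Theorem 1

We claim that $U(Y)\in H^2$ for every real $U\in H^2$, and that
$$
\|\Delta[U(Y)]-(\mathcal LU)(Y)\|\le\sqrt3\,\delta\,\|\mathcal LU\|,\tag{11}
$$
$$
\big\|\,|\nabla[U(Y)]|-\Gamma(U,U)^{1/2}(Y)\big\|\le\sqrt3\,\delta\,\|U\|_{H^1}.\tag{12}
$$
Polynomials are dense in $H^2$ and $\Delta$ is closed, so we may take $U$ to be a polynomial. We work at $x=0$, and subscripts on $U$ denote partial derivatives in this appendix.

Put $e_k=\sum_{i\in I_k}c_i^2E_{ii}$ and $Z_k=\sum_{i\in I_k}c_i(E_{ii}-e_k)\xi_i$. Then
$$
\operatorname{tr}\Sigma_k=\lambda_k+e_k,\qquad \Delta Y_k=-(\lambda_k+e_k)Y_k-Z_k,\qquad \nabla Y_k=\sum_{i\in I_k}c_i\eta_iw_i.
$$
Given $w$, all the $Y_k$, $Z_k$ and $\nabla Y_k$ are independent centered Gaussians, and $\nabla Y_k$ has covariance $\Sigma_k$. Assumption 2 gives $\mathbb Ee_k^2\le\delta^2\lambda_k^2$ and $\mathbb EZ_k^2\le\delta^2\lambda_k^2$. By the chain rule, the difference in (11) equals
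$$
\sum_ke_k(U_{kk}-Y_kU_k)\ -\ \sum_kZ_kU_k\ +\ \sum_{k,l}U_{kl}\big(\nabla Y_k\cdot\nabla Y_l-1_{k=l}\operatorname{tr}\Sigma_k\big).
$$
These three terms are mutually orthogonal.

The first term multiplies the Hermite polynomial of multi-index $\nu$ by $-\sum_ke_k\nu_k$. By Minkowski's inequality, this factor has $L^2$ norm at most $\delta\sum_k\lambda_k\nu_k$. Since $Y$ is independent of $w$, the first term has mean square at most $\delta^2\|\mathcal LU\|^2$.

The second term has mean square at most $\delta^2\sum_k\lambda_k^2\|U_k\|^2$. The third has mean square
$$
2\sum_{k,l}\|U_{kl}\|^2\,\mathbb E\operatorname{tr}(\Sigma_k\Sigma_l)\le2\delta^2\sum_{k,l}\lambda_k\lambda_l\|U_{kl}\|^2.
$$
Now (11) follows from the identity
$$
\|\mathcal LU\|^2=\sum_{k,l}\lambda_k\lambda_l\|U_{kl}\|^2+\sum_k\lambda_k^2\|U_k\|^2,
$$
which is immediate in the Hermite basis. By linearity, (11) also holds for complex $U$.

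For (12), condition on $w$ and $Y$. Then $\nabla[U(Y)]$ is a centered Gaussian with covariance $\sum_kU_k^2\Sigma_k$. Writing $q=\Gamma(U,U)(Y)$, we get
$$
\mathbb E\big[(|\nabla[U(Y)]|^2-q)^2\,\big|\,Y\big]=2\,\mathbb E_w\Big|\sum_kU_k^2\Sigma_k\Big|^2+\mathbb E_w\Big(\sum_kU_k^2e_k\Big)^2\le3\delta^2q^2.
$$
For $q>0$ use $|\sqrt z-\sqrt q|\le|z-q|/\sqrt q$. For $q=0$ the gradient vanishes almost surely. This proves (12).

Finally, let $U$ solve the reduced equation and put $v=U(Y,t)$. It has the same initial data as $u$. By Assumption 1, (11) and (12), $\|\operatorname{Res}[v](t)\|\le C\delta\|U(t)\|_{H^2}$. Lemma 1 for the reduced equation gives $\ell(v)\le C\delta^2(1+\|\psi\|_{H^2}^2)$, and (3) completes the proof. ∎

## Appendix C. Proof of Proposition 1

**Parabolic equations.** We use three standard facts [23, 24].

- A smooth, uniformly parabolic, fully nonlinear equation on a torus has a smooth solution for a short time. It continues as long as all its derivatives stay bounded.
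- For a linear uniformly parabolic equation with bounded coefficients, a local Hölder norm of the solution is bounded by the suprema of the solution and the source and by a Hölder norm of the initial value (Krylov–Safonov).
- If the coefficients and the source are of class $C^{j+\vartheta}$ and the initial value is smooth, the corresponding local estimate holds in $C^{j+2+\vartheta}$ (Schauder).

*Periodization.* For $B\ge1$ work on $(\mathbb R/2\pi B\mathbb Z)^K$, and put
$$
z_k=B\sin(y_k/B),\qquad \rho=\Big(1+2B^2\sum_k\big(1-\cos(y_k/B)\big)\Big)^{1/2}.
$$
Then $|z|\le\rho\le1+|y|$ and $\nabla\rho=z/\rho$, and $\nabla^2\rho$ is bounded. Replace $y$ by $z$ in $\psi$, in $G$ and in the drift of $\mathcal L$, and call the new operator $\mathcal L_B$. Let $U$ denote the local smooth solution of this problem. The constants below are independent of $B$ and of the existence time, up to $T$.

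*A barrier.* Let $\mathcal A=\alpha\mathcal L_B+b\cdot\nabla+c$, with $a\le\alpha\le L$ and $b,c$ bounded. Since $z_k\partial_k\rho\ge0$, we have $\mathcal Ae^{m\rho}\le C_me^{m\rho}$ for $m\ge0$. Suppose $\partial_tW=\mathcal AW+h$, with $W(\cdot,0)$ and $h$ bounded by $Ce^{m\rho}$. Comparison with $C'e^{C't+m\rho}$ gives $|W|\le C''e^{m\rho}$.

By Assumption 1, $U$ satisfies an equation of this type with source $G(z,0,0,0)$. The derivative $\partial_tU$ satisfies the linearized equation, which is also of this type. Hence $|U|+|\partial_tU|\le Ce^{m\rho}$ for some $m$. Since $G_s\ge a$, it follows that
$$
|\mathcal L_BU|\le C(e^{m\rho}+|\nabla U|).
$$
By the bound on $\nabla_yG$, each $\partial_kU$ satisfies the linearized equation with a source bounded by $C(e^{m\rho}+|\nabla U|)$. Apply the comparison at the first point where one of the functions $\pm\partial_kU$ touches the barrier. This gives $|\nabla U|\le Ce^{m\rho}$.

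*Higher derivatives.* On parabolic cylinders of radius $1/\rho$, the rescaled drift is bounded. The Krylov–Safonov estimate therefore bounds local $C^\vartheta$ norms of $U$, $\partial_tU$ and $\nabla U$ by $Ce^{C\rho}$.

Since $G_s\ge a$, the equation expresses $\mathcal L_BU$ as a smooth function of $(z,U,\nabla U,\partial_tU)$ with polynomially growing derivatives. Suppose the local $C^{j+\vartheta}$ norms of $U$, $\partial_tU$ and $\nabla U$ are bounded by $Ce^{C\rho}$. Then the same holds for the coefficients and sources of the equations for $\partial_tU$ and $\nabla U$. On cylinders of radius $e^{-C'\rho}$, the rescaled coefficients have bounded $C^{j+\vartheta}$ norms. The Schauder estimate then gives bounds of the same form in $C^{j+2+\vartheta}$.

By induction, every derivative of $U$ is bounded by $Ce^{C\rho}$, so $U$ exists on $[0,T]$. As $B\to\infty$, a subsequence converges locally with all derivatives to a tame solution of the reduced equation. By uniqueness, this is the solution of Lemma 1.

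For the linear equation, replace $y$ by $z$ in all coefficients and in the source. The barrier, the Schauder estimates and the same limit give a tame solution.

**Wave equations.** Let $K=1$ and $\lambda=\lambda_1$. The functions $p^\pm=\partial_tU\pm\sqrt\lambda\,\partial_yU$ satisfy
$$
(\partial_t\mp\sqrt\lambda\,\partial_y)\,p^\pm=-\tfrac{\sqrt\lambda}2\,y\,(p^+-p^-)+f(y,U),\qquad\partial_tU=\tfrac12(p^++p^-).
$$
On the backward characteristic triangle with apex $(y_0,T)$, the right sides are Lipschitz in $(U,p^+,p^-)$ with constant $C(1+|y_0|)$. Integration along characteristics gives a global smooth solution. Gronwall's inequality bounds $U$ and $p^\pm$ on the triangle by $Ce^{C|y_0|}$.

The derivative $W=\partial_y^jU$ solves $\partial_t^2W=(\mathcal L-j\lambda+f_u)W+h$, where $h$ is bounded by a polynomial in $y$ and the lower derivatives of $U$. The same estimate and induction on $j$ bound $W$ and $\partial_tW$. Higher time derivatives are bounded through the equation. Hence $U$ is tame. The linear equation is handled in the same way. ∎
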